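\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\by}{\bar y}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Rec}{\operatorname{Rec}}
\newcommand{\Refine}{\texttt{Refine}}

\begin{document}
\title{Two unit roots undo a shuffle:\\ matching VAR time series at every noise level}
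\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the correlated VAR model of Araya and Tyagi, in which the shuffled time stamps of a perturbed series $(x_t+\sigma\tilde x_t)_{t\in[T]}$ are to be recovered with the help of $(x_t)_{t\in[T]}$. In fixed dimension, the known guarantees for this model and for point cloud matching require $\sigma\to0$. We determine what is possible at an arbitrary fixed noise level, for every stable or cointegrated system. The answer depends only on the number $k$ of unit roots. The optimal mean error of a recovered time stamp has order $T$ for $k\le1$, and order $T/\log T$, $\sqrt T$, $\log T$ and $1$ for $k=2$, $k=3$, $k=4$ and $k\ge5$. Thus the temporal order can be recovered if and only if $k\ge2$. A positive fraction of the time stamps can be recovered exactly if and only if $k\ge3$.

The optimal rates are attained by a polynomial-time estimator that knows neither the system matrix nor $\sigma$. Linear assignment has error of order $T$ for every $k$. The estimator measures elapsed time by counting the points between cut points of the unordered cloud, and its analysis relies on the value $5/8$ of the planar Brownian intersection exponent.
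\end{abstract}

\tableofcontents

\section{Introduction}
A time series in $\R^d$ is released without its time stamps, as an unordered set of $T$ points. An observer holds a second, correlated series in the correct order. How accurately can the observer tell when each released point was recorded?

For independent points this is geometric planted matching \cite{KNW}. In fixed dimension and at noise level $\sigma$, the smallest possible number of mismatches has order $\min\{T^2\sigma^d,T\}$, and linear assignment (LA) attains it \cite{SO}. Araya and Tyagi \cite{AT} introduced the version in which both series are vector autoregressions with system matrix $A^*$. They proved guarantees for LA when $\|A^*\|<1$ and $\sigma$ is polynomially small in $T$. They asked for the information-theoretic limits, for results that reach spectral radius one, and whether LA is close to optimal when $\|A^*\|\le1$.

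\paragraph{Motivation for constant noise and unit roots.}
The first application proposed in \cite{AT} is shuffling as a privacy mechanism. There, the correlation between the released and the auxiliary data does not tend to one as more data are collected, and the adversary gains from approximate dates as well as exact ones. Moreover, positions, prices and incomes are usually modelled with unit roots. We therefore keep $\sigma$ fixed, allow unit roots, and measure how far the recovered time stamps are from the truth.

\subsection{Correlated VAR model with common trends}\label{sec:model}
The \textbf{CVAR} model of \cite{AT} is as follows. Let $(\xi_t)$ and $(\tilde\xi_t)$ be independent standard Gaussian vectors in $\R^d$. Put $x_0=\tilde x_0=0$ and
\[
x_t=A^*x_{t-1}+\xi_t,\qquad \tilde x_t=A^*\tilde x_{t-1}+\tilde\xi_t,\qquad y_t=x_t+\sigma\tilde x_t .
\]
We observe $(x_t)_{t\in[T]}$ and $x^\#_i=y_{\pi^*(i)}$, $i\in[T]$, where $\pi^*$ is an unknown permutation.

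We say that $A^*$ has \emph{$k$ common trends}, where $0\le k\le d$, if it is similar to $\operatorname{diag}(I_k,A_0)$ with $A_0$ of spectral radius less than one. This is the usual cointegrated VAR \cite{SW}. The case $k=0$ contains all the matrices analyzed in \cite{AT}, and $k=d$ is the random walk. Throughout, $d$ and $A^*$ are fixed and $T\to\infty$.

An estimator $\hat\pi$ is judged by its mean time-stamp error and its recovery fraction,
\[
\Err(\hat\pi)=\frac1T\sum_{i=1}^T|\hat\pi(i)-\pi^*(i)|,\qquad
\Rec(\hat\pi)=\frac1T\sum_{i=1}^T\one\{\hat\pi(i)=\pi^*(i)\}.
\]
Having $\Err(\hat\pi)=o(T)$ is the same as ordering all but a vanishing fraction of the pairs correctly.

We take $\pi^*$ uniform. The order in which the \emph{cloud} $\cC=\{y_1,\dots,y_T\}$ is listed is then independent of $(x,y)$. Up to independent randomness, an estimator is therefore a rule which, given $(x,\cC)$, assigns a time to each point of $\cC$. Our estimators use only $(x,\cC)$, so their risk is the same for every $\pi^*$. The optimal rates below are thus also minimax rates.

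\subsection{Contributions}
\begin{enumerate}
\item We find the information-theoretic limits at every fixed $\sigma>0$, up to constant factors (Theorems \ref{thm:err} and \ref{thm:rec}).
\begin{center}
\begin{tabular}{l|ccccc}
number of common trends & $k\le1$ & $k=2$ & $k=3$ & $k=4$ & $k\ge5$\\ \hline
optimal $\E\Err$ & $T$ & $T/\log T$ & $\sqrt T$ & $\log T$ & $1$\\
$\E\Err$ of LA & $T$ & $T$ & $T$ & $T$ & $T$\\
optimal $\E\Rec$ & $o(1)$ & $o(1)$ & $\Theta(1)$ & $\Theta(1)$ & $\Theta(1)$
\end{tabular}
\end{center}
Taking $A^*=I_d$ shows that, for the loss $\Err$, LA is far from optimal on the class $\|A^*\|\le1$.
\item We give one polynomial-time estimator that attains all the rates in the first row without knowing $A^*$, $k$ or $\sigma$. For $k=2$ it remains optimal when $\sigma$ grows like a small power of $T$, so that the correlation between the two series tends to zero.
\item The estimator also reconstructs the trajectory (Theorem \ref{thm:path}). The reference alone predicts $y_T$ to within order $\sigma\sqrt T$. Adding the shuffled values reduces this error to $\exp(O(\sqrt{\log T}))$ for $k=2$ and to $O(1)$ for $k\ge3$.
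\end{enumerate}
The hardest case is $k=2$. A typical point then has order $\log T$ neighbours within one step, so the path cannot be followed from point to point. For the planar random walk, the cloud alone does not determine the order (Proposition \ref{prop:noref}).

\subsection{Related work}
\paragraph{Matching point clouds.}
Thresholds for independent points are found in \cite{DCK,KNW,WWXY,SO,WYFM}. In these works, recovery at constant noise requires a dimension that grows with $T$. The closest work to ours is \cite{AT}, from which we take the model and the questions. Exchanging nearby points to obtain lower bounds is also the approach of \cite{SO}.

\paragraph{Learning from non-sequenced data.}
Methods that order samples from a dynamical system without a reference appear in \cite{HS,TTN}. Planted Hamiltonian cycles with independent edge weights are treated in \cite{BDTWX}.

\paragraph{Paths and their occupation measures.}
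Warren and Yor \cite{WY} described linear Brownian motion conditioned on its local times. Recovery of the range and the endpoint from a projected occupation measure is studied in \cite{PPPY,ZZ}. James and Peres \cite{JP} used cut points to extract order information from the occupation counts of a transient chain, and our use of cut points is in the same spirit. Planar Brownian cut points were discovered by Burdzy \cite{Bur} and quantified in \cite{Law,LSW}. We also use Matthews' method for cover times \cite{Mat}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\Ball(z,m)$ for the closed ball. The positive constants $c,C$ may change from line to line and depend only on $A^*$, unless we say otherwise. ``Large'' means larger than such a constant. We write $f\asymp g$ for $cg\le f\le Cg$. We abbreviate $A=A^*$ and put $\nu=\sqrt{1+\sigma^2}$, $\by=y/\nu$ and $\delta=10^{-8}$. No numerical exponent has been optimized.

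\section{The cut-point estimator and its guarantees}

\subsection{Necks and templates}
Fix an integer scale $\ell\ge2$. Let $P$ be a $2\times d$ matrix with entries in $\ell^{-3}\mathbb Z\cap[-1,1]$ and with nonzero first row $p^\top$. On a finite subset of $\R^d$ it defines a graph, in which $v$ and $v'$ are adjacent if $\|P(v-v')\|\le1$. We call $\langle p,v\rangle$ the \emph{height} of $v$.

Let $H$ be a connected graph of this kind with two marked vertices $u,u'$. A \emph{neck} is a pair of unmarked vertices with the following two properties.
\begin{enumerate}[label=(N\arabic*)]
\item Deleting the pair leaves exactly two components, $U\ni u$ and $U'\ni u'$.
\item Among the vertices within graph distance $2$ of the pair, those in $U$ are at least $1/4$ lower than both vertices of the pair, and those in $U'$ are at least $1/4$ higher than both.
\end{enumerate}
The \emph{offset} of the neck is $|U|$.

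A \emph{template} of a finite set $S\subset\R^d$ is obtained as follows. Choose $P$, delete four points of $S$, and choose two points $u,u'$ in a component $H$ of the remaining graph with $|H|\le\ell$. The template is $(\theta,\cI)$, where $\theta=p/\|p\|$ and $\cI\subset[\ell-3]$ is the set of offsets of all the necks of $(H,u,u')$. Let $\cT_\ell(S)$ be the set of templates with $\cI\ne\emptyset$ if $|S|\le\ell^2$, and let it be empty otherwise. Then $|\cT_\ell(S)|\le\ell^C$.

A template predicts a jump in direction $\theta$ at each of the offsets in $\cI$. We test this prediction against the reference, from a starting time $a$, by the \emph{score}
\begin{equation}\label{eq:score}
|\cI|^{-1/2}\sum_{i\in\cI}\langle\theta,\,x_{a+i+2}-x_{a+i-1}\rangle .
\end{equation}

\subsection{The algorithm}\label{sec:alg}
Let $\cW_\ell(t)=[t,t+\ell^{12}]$ if $t\le T/2$, and $\cW_\ell(t)=[t-\ell^{12},t]$ otherwise. The following subroutine improves a guess $z$ of $y_t$.

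\paragraph{Subroutine $\Refine(t,z,\ell)$.}
Search over all integers $a$ with $[a,a+\ell]\subset\cW_\ell(t)$, all $z'\in\mathbb Z^d\cap\Ball(z,2\ell^{16})$, all $m\in[\ell]$ and all templates in $\cT_\ell(\cC\cap\Ball(z',m))$. If some score is at least $\ell^{0.002}$, return the corresponding $z'$. Otherwise return $z$.

\paragraph{Main routine.}
Put $\ell_1=\lfloor T^{1/32-\delta}\rfloor$ and $\ell_0=\ell_1^2$. Define $\ell_{j+1}=\lceil\sqrt{\ell_j}\rceil$ until $\ell_J=2$.
\begin{description}
\item[Step 1.] Split $[T]$ into intervals of $\lceil T^{1-40\delta}\rceil$ times, the last possibly shorter. For $t$ in the interval with first element $t'$, set $\hat y_t=\Refine(t',0,\ell_0)$.
\item[Step 2.] For each $t$ and for $j=1,\dots,J$ in turn, replace $\hat y_t$ by $\Refine(t,\hat y_t,\ell_j)$.
\item[Step 3.] For $v\in\cC$, let $\hat\tau(v)$ be the first $t$ that minimizes $\|\hat y_t-v\|$. Sort $\cC$ by $\hat\tau$, breaking ties lexicographically, and let $\hat\pi(i)$ be the rank of $x^\#_i$.
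\end{description}
The algorithm uses $T^{O(d)}$ arithmetic operations.

\subsection{Main results}
The rates in the introduction are the orders of magnitude of a single expression,
\[
\psi_k(T)=\frac{\sum_{h=1}^Th^{1-k/2}}{\sum_{h=1}^Th^{-k/2}} .
\]

\begin{theorem}[Time-stamp error]\label{thm:err}
Let $A^*$ have $k$ common trends and fix $\sigma>0$. There are $c,C>0$, depending on $A^*$ and $\sigma$, such that the following hold for all sufficiently large $T$.
\begin{enumerate}[label=(\roman*)]
\item The estimator of Section \ref{sec:alg} satisfies $\E\Err\le C\psi_k(T)$.
\item Every estimator, even one that knows $A^*$ and $\sigma$, satisfies $\E\Err\ge c\,\psi_k(T)$.
\item The LA estimator, which maximizes $\sum_i\langle x_i^\#,x_{\pi(i)}\rangle$ over $\pi$, satisfies $\E\Err\ge cT$.
\end{enumerate}
If $k=2$, then (i) and (ii) hold uniformly over $1\le\sigma\le T^\delta$.
\end{theorem}

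\begin{theorem}[Recovery fraction]\label{thm:rec}
Let $A^*$ have $k$ common trends and fix $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item If $k\ge3$, a randomized polynomial-time estimator satisfies $\liminf_{T\to\infty}\E\Rec>0$.
\item If $k\le2$, every estimator satisfies $\E\Rec\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Trajectory]\label{thm:path}
Let $A^*$ have $k\ge2$ common trends, let $T$ be large and let $\sigma\le T^\delta$. For all $t\in[T]$ and $C\nu^{8000}\le u\le T$,
\[
\PP\big(\|\hat y_t-y_t\|>u\big)\le
\begin{cases}C\exp(-c\log^2u/\log T),&k=2,\\ C\exp(-u^c),&k\ge3.\end{cases}
\]
Moreover, $\max_t\|\hat y_t-y_t\|\le4T^{1/2-16\delta}$ with probability at least $1-CT^{-\delta}$.
\end{theorem}

For the random walk in two or three dimensions the reference cannot be dispensed with.

\begin{proposition}\label{prop:noref}
Let $A^*=I_d$ with $d\in\{2,3\}$, let $T$ be large and let $\sigma\ge\sqrt T$. Then every estimator satisfies $\E\Err\ge cT$.
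\end{proposition}

Section \ref{sec:analysis} analyzes one call of $\Refine$, and Appendix \ref{app:main} deduces the upper bounds. The lower bounds are proved in Section \ref{sec:lower}.

\begin{remark}[Why a neck has two vertices]
The following count guides the proof. A planar walk of length $\ell$ forms a path in the graph only if the connection radius $\eta$ is at least about $\sqrt{2\log\ell}$. A given time is a cut time with probability about $\ell^{-5/8}$. For the cut to be visible after deleting $j$ vertices, the walk must cross a gap of width $\eta$ in $j+1$ steps, which costs a further $\ell^{-1/(j+1)}$. For $j=1$ this is too rare, since $\frac58+\frac12>1$. For $j=3$ a path can cross the gap three times, and counting points no longer measures time. The choice $j=2$ works because $\frac58+\frac13<1$.
\end{remark}

\section{Analysis for the cut-point estimator}\label{sec:analysis}

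\subsection{Preliminaries}
The process $\by$ has the same law as $x$. We have $x=\nu^{-2}y+x^\perp$, where $x^\perp$ is independent of $y$ and has the law of $(\sigma/\nu)x$.

The powers $A^j$ converge exponentially fast to a projection $A_\infty$ of rank $k$. The increments $x_t-x_{t-1}$ are therefore a moving average of $(\xi_t)$ with summable coefficients, which gives
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big((x_t-x_{t-1})_{t\in[T]}\big)\preceq CI .
\end{equation}
For the same reason, $\Gamma_h=\sum_{j<h}A^j(A^j)^\top\succeq I$ lies between two constant multiples of $I+hA_\infty A_\infty^\top$, so $\det\Gamma_h\asymp h^k$. The conditional covariance of $\by_{s+h}$ given the past up to time $s$ is $\Gamma_h$. The covariance of $\by_{s+h}-\by_s$ lies between $\Gamma_h$ and $\Gamma_h+CI$. Hence
\begin{equation}\label{eq:ball}
\PP\big(\|\by_{s+h}-\by_s\|\le2\mid\by_1,\dots,\by_s\big)\le Ch^{-k/2},\qquad
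\PP\big(\|\by_{s+h}-\by_s\|\le1\big)\ge ch^{-k/2}.
\end{equation}

Let $Q\in\R^{k\times d}$ have orthonormal rows and satisfy $QA=Q$. Then $Z_t=Q\by_t$ is a standard Gaussian random walk in $\R^k$. We regard it as a Brownian motion sampled at integer times. For $k\ge2$, let $W=(W^1,W^2)$ denote its first two coordinates.

We use the following results.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Intersection exponent} \cite{Law,LSW}. Start two independent planar Brownian motions on the unit circle and stop each on the circle of radius $R\ge1$. Let $q(R)$ be the supremum, over starting points, of the probability that the paths are disjoint. Then $q(R)\asymp R^{-5/4}$. (The corresponding exponent in time is $5/8$.)
\item \emph{Beurling estimate} \cite[Theorem 3.76]{LawBook}. Suppose a curve joins $\Ball(z,\epsilon)$ to the boundary of $\Ball(z,R)$. Planar Brownian motion from $z$ leaves $\Ball(z,R)$ before hitting the curve with probability at most $C\sqrt{\epsilon/R}$.
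\item \emph{Gaussian correlation inequality} \cite{Roy}. Two symmetric convex events are nonnegatively correlated under a centred Gaussian law.
\item Let $1\le m\le2D/3$ and $D\le n$, with $n$ large. Planar Brownian motion started at distance at least $D$ from $z$ avoids $\Ball(z,m)$ up to time $n$ with probability at least $\log(D/m)/(3\log n)$.
\end{enumerate}
To see (F4), it suffices to start at distance exactly $D$. The motion reaches distance $n^2$ before distance $m$ with probability $\log(D/m)/\log(n^2/m)$, and it reaches distance $n^2$ by time $n$ with probability at most $e^{-n}$.

In the rest of this section $k\ge2$, the scale $\ell$ is large, and
\[
r=\ell^{0.502},\qquad\eta=\sqrt{2.1\log\ell}.
\]

\subsection{Warm-up: the offset of a neck is a time}
The next lemma applies to every neck, whether or not it comes from a cut time of the walk. It shows that a template built on a stretch of the path makes no false predictions.

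\begin{lemma}\label{lem:neck}
Let $u=v_0,v_1,\dots,v_n=u'$ be a Hamiltonian path in $H$. If $(H,u,u')$ has a neck with offset $i$, then $\langle p,v_{i+2}-v_{i-1}\rangle\ge1/4$.
\end{lemma}
\begin{proof}
Let the neck be $\{v_\alpha,v_\beta\}$ with $\alpha<\beta$. The vertices before $v_\alpha$ lie in $U$, those after $v_\beta$ lie in $U'$, and those in between lie in a single component.

If that component is $U$, or if there are no such vertices, then $i=\beta-1$. In this case $v_{i+2}\in U'$ and $v_{i-1}\in U\cup\{v_\alpha\}$. Otherwise $i=\alpha$, and then $v_{i-1}\in U$ and $v_{i+2}\in U'\cup\{v_\beta\}$. In both cases $v_{i-1}$ and $v_{i+2}$ are within graph distance $2$ of the neck, and (N2) gives the claim.
\end{proof}

\subsection{Gates and good blocks}
A \emph{block} is a set of $\ell^{10}$ consecutive times. Suppose that $g$ and $g+3$ belong to a block, and let $\cV_g$ be the set of times $s$ in the block with $\|W_s-W_g\|\le r$. We call $g$ a \emph{gate} of the block if the following hold.
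\begin{enumerate}[label=(G\arabic*)]
\item $\{g,\dots,g+3\}\subset\cV_g\subset[g-r^3,g+r^3]$, and $\|W_{s+1}-W_s\|\le\eta-1$ whenever $s,s+1\in\cV_g$.
\item $\|W_s-W_{s'}\|\ge\eta+1$ for all $s,s'\in\cV_g$ with $s\le g$ and $s'\ge g+3$.
\item Let $s\in\cV_g$ satisfy $\|W_s-W_g\|\le5\eta$, and let $j\in\{g+1,g+2\}$. Then $W^1_s\le W^1_j-\eta/3$ if $s\le g$, and $W^1_s\ge W^1_j+\eta/3$ if $s\ge g+3$.
\end{enumerate}
The following estimate is where (F1) enters. Its proof is in Appendix \ref{app:gate}.

\begin{proposition}\label{prop:gate}
Each time in a block, other than the last three, is a gate with probability at least $\ell^{-0.98}$.
\end{proposition}

Split a block into intervals of $\ell$ times. An interval is \emph{legible} if it contains at least $\ell^{0.01}$ gates, and its \emph{site} is $Z_g$, where $g$ is its first gate. The block is \emph{good} if it has $\ell$ legible intervals whose sites are pairwise at least $\ell^2$ apart. This depends only on the increments of $Z$ inside the block.

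\begin{lemma}\label{lem:good}
A block is good with probability at least $1/\ell$.
\end{lemma}
\begin{proof}
Put $n=\ell^{10}$. The number of gates is at most $n$ and has mean at least $(n-3)\ell^{-0.98}$. It therefore exceeds $n\ell^{-0.98}/2$ with probability at least $1/\ell$. The intervals that are not legible contain at most $n\ell^{-0.99}$ gates in total. So on this event there are at least $n\ell^{-2}=\ell^8$ legible intervals.

Project the sites to the first two coordinates. By (G1), a set of diameter $r$ contains at most $2r^3+1$ of them. A disc of radius $\ell^2$ thus contains at most $C\ell^4r\le\ell^5$. A greedy choice now gives $\ell^3\ge\ell$ separated sites.
\end{proof}

The rest of the path may return and obscure a legible interval. The next lemma, proved in Appendix \ref{app:cover}, shows that it is unlikely to obscure all of them.

\begin{lemma}\label{lem:cover}
Let $\ell^2\le T$. Consider $\ell$ balls of radius $r$ in $\R^k$ whose centres are pairwise at least $\ell^2$ apart. The following hold for arbitrary starting points.
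\begin{enumerate}[label=(\roman*)]
\item If $k\ge3$, a Brownian motion hits at least $\ell/4$ of the balls with probability at most $2^{1-\ell/4}$.
\item If $k=2$, two independent Brownian motions, run for time $T$, together hit all the balls with probability at most $17\exp(-\log^2\ell/(18\log T))$.
\end{enumerate}
\end{lemma}

\subsection{One call of the subroutine}
Let $c_0=1/2000$. Put $\kappa_\ell=\exp(-c_0\log^2\ell/\log T)$ if $k=2$, and $\kappa_\ell=\exp(-\ell^{c_0})$ if $k\ge3$. Let $\ell_*$ be the maximum of $\nu^{500}$ and a large constant.

\begin{proposition}\label{prop:round}
Let $\ell\ge\ell_*$, $\ell^{12}\le T/4$ and $t\in[T]$. There is an event $\cF_\ell(t)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Outside $\cF_\ell(t)$, we have $\|\Refine(t,z,\ell)-y_t\|\le\ell^7$ simultaneously for all $z\in\Ball(y_t,\ell^{16})$.
\item $\PP(\cF_\ell(t))\le C\kappa_\ell$.
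\item If $k\ge3$ and $s\in[T]\setminus\{t\}$, then $\PP\big(\cF_\ell(t),\ \|Z_s-Z_t\|\le8\ell^{16}\big)\le C\kappa_\ell|s-t|^{-k/2}$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition \ref{prop:round}}
Write $\cW=\cW_\ell(t)$, and note that $\nu\le\ell^{0.002}$. A \emph{candidate} is a pair $(a,\Ball(z',m))$ with $[a,a+\ell]\subset\cW$, $z'\in\mathbb Z^d\cap\Ball(y_t,3\ell^{16})$ and $m\in[\ell]$. There are at most $\ell^C$ candidates. They include everything that $\Refine$ examines when $\|z-y_t\|\le\ell^{16}$. Put
\[
\cC_a=\{y_s:s\notin(a,a+\ell)\},\qquad\cG_a=\sigma\big(y_s:s\notin(a,a+\ell)\big).
\]
Let $\cF_\ell(t)$ be the event that one of the following fails.
\begin{enumerate}[label=(E\arabic*)]
\item $\|\by_s-\by_{s'}\|\le\ell^{0.001}|s-s'|^{1/2}$ for all $s,s'\in\cW$.
\item For every candidate $(a,\Ball)$, every template in $\cT_\ell(\cC_a\cap\Ball)$ has score less than $\ell^{0.002}$ at $a$.
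\item For every candidate $(a,\Ball)$ and every template in $\cT_\ell(\cC\cap\Ball)$, the expression \eqref{eq:score} with $x^\perp$ in place of $x$ is at least $-\ell^{0.002}$.
\item Some block in $\cW$ has a legible interval whose site is at distance more than $r$ from $Z_s$ for all $s\in[T]$ outside the block.
\end{enumerate}

\paragraph{Any accepted ball is close to $y_t$.}
Assume (E1)--(E4). By (E1), $\|y_s-y_t\|\le\ell^7/2$ for $s\in\cW$. If $\Refine$ accepts $(a,\Ball)$, then (E2) forces $\cC\cap\Ball\ne\cC_a\cap\Ball$. So $\Ball$ contains some $y_s$ with $s\in\cW$, and its centre is within $\ell^7$ of $y_t$.

\paragraph{Some ball is accepted.}
Let $g_-$ and $g_+$ be the first and last gates of the interval in (E4). Let $z'$ be a lattice point nearest to $y_{g_-}$, let $m=\lceil2\nu\ell^{0.501}\rceil$, and let $S=\cC\cap\Ball(z',m)$. We have $\|z'-z\|\le2\ell^{16}$ and $m\le\ell$, so this ball is examined.

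By (E1), $S$ contains $y_s$ for $g_-\le s\le g_++3$. Conversely, if $y_s\in S$, then $\|Z_s-Z_{g_-}\|\le3\ell^{0.501}\le r/2$. By (E4) the time $s$ is then in the block, and $s\in\cV_g$ for every gate $g$ of the interval. In particular $|S|\le2r^3+1\le\ell^2$.

Let $P$ be obtained by rounding the first two rows of $Q/(\nu\eta)$ to the grid $\ell^{-3}\mathbb Z$. Then $\|p\|\le2/(\nu\eta)$ and
\[
P(y_s-y_{s'})=(W_s-W_{s'})/\eta+O(\ell^{-2})\qquad\text{for }y_s,y_{s'}\in S.
\]
By (G1), points of $S$ with consecutive times are adjacent. By (G2), for each gate $g$ of the interval, no edge joins a time $\le g$ to a time $\ge g+3$.

Delete the four points with times $g_\pm+1$ and $g_\pm+2$, and put $a=g_-+3$. Then $H=\{y_a,\dots,y_{g_+}\}$ is a component with at most $\ell$ vertices, and the true order is a Hamiltonian path in it. Mark its two ends. For every gate $g$ with $a\le g\le g_+-3$, the pair $\{y_{g+1},y_{g+2}\}$ satisfies (N1). It satisfies (N2) by (G3), since a vertex $y_s$ within graph distance $2$ of the pair has $\|W_s-W_g\|\le5\eta$. The resulting template therefore has $|\cI|\ge\ell^{0.01}-6$.

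By Lemma \ref{lem:neck}, $\langle\theta,y_{a+i+2}-y_{a+i-1}\rangle\ge\nu\eta/8$ for every $i\in\cI$. In (E4) we only use blocks from the first half of $\cW$, so $[a,a+\ell]\subset\cW$. Since $x=\nu^{-2}y+x^\perp$, (E3) shows that the score at $a$ is at least
\[
\frac{\eta}{8\nu}\,(\ell^{0.01}-6)^{1/2}-\ell^{0.002}\ \ge\ \ell^{0.002}.
\]
This proves (i).

\paragraph{Probability of (E1)--(E3).}
We show that each fails with probability at most $\ell^C\exp(-c\ell^{0.002})$. For (E1) this follows from \eqref{eq:cov} and a union bound.

A score has the form $\langle w,\Delta_a\rangle$, where $\Delta_a=(x_s-x_{s-1})_{a<s\le a+\ell}$ and $\|w\|\le3$. In (E3) the vectors $w$ are functions of $y$. Given $y$, each of the at most $\ell^C$ expressions there is a centred Gaussian with variance at most $C$, which gives the bound.

For (E2), fix $a$. Since $t$ is an endpoint of $\cW$, the candidate balls and the vectors $w$ are $\cG_a$-measurable. Let $\mu_a=\E[\Delta_a\mid\cG_a]$. By $x=\nu^{-2}y+x^\perp$ and the Markov property of $y$, it is a linear function of $(y_a,y_{a+\ell})$. Its covariance thus has rank at most $2d$, and it has norm at most $C$ by \eqref{eq:cov}. So $\|\mu_a\|\le\ell^{0.001}$ except with probability $C\exp(-c\ell^{0.002})$. The vector $\Delta_a-\mu_a$ is independent of $\cG_a$ and has covariance at most $CI$. A union bound, conditionally on $\cG_a$, gives $\langle w,\Delta_a-\mu_a\rangle\le\ell^{0.001}$ for all $w$ with the required probability. All the scores in (E2) are then at most $4\ell^{0.001}$.

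\paragraph{Probability of (E4).}
Fix $\lfloor\ell^2/2\rfloor$ disjoint blocks in the first half of $\cW$; these are the blocks meant in (E4). They are good independently, each with the same probability $\vartheta\ge1/\ell$. Given the increments inside a block, the future and the reversed past are independent Brownian motions. By Lemma \ref{lem:cover}, they hit all $\ell$ balls of radius $r$ around the separated sites of a good block with probability at most $\beta$. Here $\beta=2^{2-\ell/4}$ for $k\ge3$, and for $k=2$ it is the minimum of $1$ and the bound in Lemma \ref{lem:cover}(ii).

Let $\lambda=\min\{\ell/4,\beta^{-1/2}\}$, and consider only the first $\lceil\lambda/\vartheta\rceil$ blocks. If (E4) fails, either none of them is good, or one of them is good and has all its balls hit. This has probability at most
\[
e^{-\lambda}+\lceil\lambda/\vartheta\rceil\vartheta\beta\le e^{-\lambda}+2\lambda\beta\le e^{-\ell/4}+3\sqrt\beta .
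\]
This proves (ii). For $k\ge3$ we have in fact shown that $\PP(\cF_\ell(t))\le C\exp(-\ell^{0.001})$.

\paragraph{The joint bound.}
Let $h=|s-t|$ and $\cH=\{\|Z_s-Z_t\|\le8\ell^{16}\}$. If $h<\ell^{40}$, then (iii) follows from the last estimate. So let $h\ge\ell^{40}$. Then $s\notin\cW$ and $\PP(\cH)\le\ell^Ch^{-k/2}$.

The bounds for (E1)--(E3) remain valid conditionally on $\cH$. For (E1) and for $\{\|\mu_a\|\le\ell^{0.001}\}$ this is (F3). The other bounds were proved conditionally on $y$ or on $\cG_a$, and both of these determine $\cH$.

Consider now (E4), using all $\lfloor\ell^2/2\rfloor$ blocks. With probability at most $e^{-\ell/4}$ none is good. Given the increments in $\cW$, the event $\cH$ still has probability at most $\ell^Ch^{-k/2}$.

It remains to treat a good block with all its balls hit. Condition on its increments. By time reversal we may assume that $s$ is later than the last time $b$ of the block. On $\cH$ and (E1) we have $\|Z_s-Z_b\|\le9\ell^{16}$. Put $b'=(b+s)/2$. At least $\ell/4$ balls are hit in one of four periods: before the block, in $[b,b']$, in $[b',s]$, or after $s$.

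For the first two periods, this event is independent of $Z_s-Z_{b'}$, which has density at most $Ch^{-k/2}$. For the last two, note that $\zeta=Z_s-Z_b$ has density at most $Ch^{-k/2}$ given all the increments after $b'$. Replace this density by its upper bound and integrate over $\|\zeta\|\le9\ell^{16}$. For fixed $\zeta$, the process $\zeta+Z_u-Z_s$, with $u$ running backward or forward from $s$, is a Brownian motion started at $\zeta$. In all four cases, Lemma \ref{lem:cover}(i) bounds the joint probability by $\ell^Ch^{-k/2}2^{-\ell/4}$. Summing over the blocks proves (iii).\qed

\section{Lower bounds}\label{sec:lower}
In this section $\tau(v)$ is the time that an arbitrary estimator assigns to $v\in\cC$. By Section \ref{sec:model}, we may assume that the map $\tau$ is determined by $(x,\cC)$.

\subsection{Exchanging nearby points}
Here the constants may also depend on a positive lower bound for $\sigma$. Given $x$, the density of $\by$ is
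\[
f(\by)\propto\exp\Big(-\frac12\sum_j\|\tilde\xi_j\|^2\Big),\qquad \tilde\xi_j=\frac{\nu(\by_j-A\by_{j-1})-\xi_j}{\sigma}.
\]
Let $\by^{st}$ be $\by$ with the entries $s$ and $t$ exchanged, and put
\[
\omega_{st}=\one\{\|\by_s-\by_t\|\le1\}\min\{1,f(\by^{st})/f(\by)\}.
\]
The exchange preserves $(x,\cC)$, Lebesgue measure and the product $\omega_{st}f$. Hence, for every $\Phi\ge0$,
\begin{equation}\label{eq:swap}
\E[\omega_{st}\Phi(x,\by)]=\E[\omega_{st}\Phi(x,\by^{st})].
\end{equation}
Call $s$ \emph{$D$-calm} if $\|\tilde\xi_s\|,\|\tilde\xi_{s+1}\|\le D$, where $\tilde\xi_{T+1}=0$. Exchanging two entries at distance at most $1$ changes only $\tilde\xi_s,\tilde\xi_{s+1},\tilde\xi_t,\tilde\xi_{t+1}$, each by at most $C$. So there is $c_D>0$ such that $\omega_{st}\ge c_D$ whenever $s,t$ are $D$-calm and $\|\by_s-\by_t\|\le1$.

\begin{proof}[Proof of Theorem \ref{thm:err}(ii)]
Let $N_s=\#\{u:\|\by_u-\by_s\|\le1\}$, so that $\sum_t\omega_{st}\le N_s$. Applying \eqref{eq:swap} and then renaming $s\leftrightarrow t$ gives
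\[
T\,\E\Err\ge\sum_{s\ne t}\E\Big[\frac{\omega_{st}}{N_s}|\tau(y_s)-s|\Big]=\sum_{s\ne t}\E\Big[\frac{\omega_{st}}{N_s}|\tau(y_s)-t|\Big].
\]
Averaging the two sums, we obtain $T\,\E\Err\ge\frac12\sum_{s\ne t}|s-t|\,\E[\omega_{st}/N_s]$.

Let $h=|s-t|$ and $G=\sum_{j\le T}j^{-k/2}$. By \eqref{eq:ball} and (F3), applied to the event that $s$ and $t$ are $1$-calm, we have $\E\omega_{st}\ge ch^{-k/2}$. Let $u$ be at distance $j\ge1$ from $\{s,t\}$. The times $s,t,u$ have two consecutive gaps, one equal to $j$ and the other at least $h/2$. By \eqref{eq:ball}, both $\by_t$ and $\by_u$ lie within $1$ of $\by_s$ with probability at most $C(hj)^{-k/2}$. Thus $\E[\omega_{st}N_s]\le Ch^{-k/2}G$, and Cauchy--Schwarz gives
\[
\E[\omega_{st}/N_s]\ge\frac{(\E\omega_{st})^2}{\E[\omega_{st}N_s]}\ge\frac{ch^{-k/2}}{G}.
\]
It follows that $\E\Err\ge\frac{c}{TG}\sum_{h<T}(T-h)h^{1-k/2}\ge c\,\psi_k(T)$.
\end{proof}

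\begin{proof}[Proof of Theorem \ref{thm:rec}(ii)]
Tile $\R^d$ by cubes of diameter $1$, and let $M$ be the number of cubes that $\by$ visits. We claim that $\E M=o(T)$. The vector $A_\infty\by_t$ is a linear function of $Z_t$, and $(I-A_\infty)\by_t$ has bounded variance. The expected number of times with $\|(I-A_\infty)\by_t\|>L$ is at most $CT/L^2$. The other times occupy at most $C_LV$ cubes, where $V$ is the volume of the unit neighbourhood of $Z[0,T]$, and $V=1$ if $k=0$. For $k\le2$ we have $\E V=o(T)$ \cite{Spi}. Letting $L\to\infty$ proves the claim.

By \eqref{eq:swap},
\[
\sum_{s,t}\E[\omega_{st}\one\{\tau(y_s)=s\}]=\sum_{s,t}\E[\omega_{st}\one\{\tau(y_t)=s\}]\le T.
\]
If $s$ is $D$-calm and its cube contains at least $n$ times that are $D$-calm, then $\sum_t\omega_{st}\ge c_Dn$. There are at most $nM$ other $D$-calm times. Hence
\[
\E\Rec\le\frac1{c_Dn}+\frac{n\,\E M}{T}+2\,\PP(\|\tilde\xi_1\|>D).
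\]
Now let $T$, $n$ and $D$ tend to infinity, in this order.
\end{proof}

\subsection{Linear assignment}
\begin{proof}[Proof of Theorem \ref{thm:err}(iii)]
For $k=0$ this follows from (ii). Otherwise, let $v$ be a unit vector in the range of $A_\infty$. The processes $x_{\lfloor Tu\rfloor}/\sqrt T$ and $\tilde x_{\lfloor Tu\rfloor}/\sqrt T$, $u\in[0,1]$, converge to independent nondegenerate Brownian motions in that range. So, with probability bounded away from zero, both $x_s/\sqrt T$ and $-y_s/\sqrt T$ stay within $1/4$ of $v$ on $I=[T/5,2T/5]$ and within $1/4$ of $-v$ on $I'=[3T/5,4T/5]$.

No transposition improves the LA solution. Therefore $\langle y_s-y_t,x_{\tau(y_s)}-x_{\tau(y_t)}\rangle\ge0$ for all $s,t$. On the event above, this inner product would be negative if $s,\tau(y_s)\in I$ and $t,\tau(y_t)\in I'$. Hence LA sends all of $I$ outside $I$, or all of $I'$ outside $I'$. In both cases $\Err\ge cT$.
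\end{proof}

\subsection{Reversing a loop}
\begin{proof}[Proof of Proposition \ref{prop:noref}]
Here we may take $Z=\by$. We consider pairs $s\in[T/8,T/4]$ and $t\in[3T/4,7T/8]$. Let $Z^{st}$ now denote $Z$ with the entries $s,\dots,t$ reversed, and define $\omega_{st}$ as before with this operation. Then \eqref{eq:swap} still holds, and $\Err(Z)+\Err(Z^{st})\ge cT$.

With probability at least $cT^{-d/2}$, we have $\|Z_s-Z_t\|\le1$, the steps into $s$ and out of $t$ have length at most $1$, and the squared steps sum to at most $CT$. On this event the marginal densities of $Z$ and $Z^{st}$ are comparable. The conditional laws of $(\xi_j)$ given these two paths are Gaussian, with a common covariance and at Mahalanobis distance at most $C\sqrt T/\sigma\le C$. Their total variation distance is thus at most $1-c$. It follows that $\E\omega_{st}\ge cT^{-d/2}$.

Let $\Lambda(Z)$ count the pairs with $\|Z_s-Z_t\|\le1$. Two pairs $(s,t)$ and $(s',t')$ are both counted with probability at most $CT^{-d/2}(1+|s-s'|+|t-t'|)^{-d/2}$. Indeed, $(Z_t-Z_s)-(Z_{t'}-Z_{s'})$ is independent of the increments in $[T/4,3T/4]$. Since $d<4$, this gives $\E\Lambda^2\le CT^{4-d}$.

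The weights $\omega_{st}/(\Lambda(Z)+\Lambda(Z^{st}))$ sum to at most $1$. By \eqref{eq:swap} and Cauchy--Schwarz,
\[
\E\Err\ge cT\sum_{s,t}\E\frac{\omega_{st}}{\Lambda(Z)+\Lambda(Z^{st})}\ge cT\,\frac{\big(\sum_{s,t}\E\omega_{st}\big)^2}{2\,\E\Lambda^2}\ge cT.\qedhere
\]
\end{proof}

\section{Conclusion and open questions}
We determined how well the time stamps of a stable or cointegrated VAR series can be recovered at a fixed noise level. Shuffling prevents consistent recovery of the order exactly when the series has at most one common trend. With two or more, any fixed positive correlation with a reference reveals both the order and the trajectory. Several questions remain.
\begin{itemize}
\item \textbf{Trajectories.} We have not shown that Theorem \ref{thm:path} is sharp for $k=2$. Its scale $\exp(\Theta(\sqrt{\log T}))$ is that of the largest disc around the origin covered by a planar walk \cite{DPRZ}, which suggests that it is. For $k=1$, our lower bounds concern time stamps and leave open whether the rough shape of the trajectory stays hidden.
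\item \textbf{The largest tolerable noise.} For $A^*=I_2$, consistent ordering is possible at $\sigma=T^\delta$ and impossible at $\sigma=T^{1/2}$. We do not know the critical exponent.
\item \textbf{Practical algorithms.} Our guarantees are asymptotic and the constants are very large. It would be interesting to know whether the relaxations of the MLE in \cite{AT} attain any of these rates.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AT} E. Araya and H. Tyagi. Matching correlated VAR time series. arXiv:2511.18553, 2025.
\bibitem{BDTWX} V. Bagaria, J. Ding, D. Tse, Y. Wu and J. Xu. Hidden Hamiltonian cycle recovery via linear programming. \emph{Oper. Res.} 68, 2020.
\bibitem{Bur} K. Burdzy. Cut points on Brownian paths. \emph{Ann. Probab.} 17, 1989.
\bibitem{DCK} O. E. Dai, D. Cullina and N. Kiyavash. Database alignment with Gaussian features. \emph{AISTATS}, 2019.
\bibitem{DPRZ} A. Dembo, Y. Peres, J. Rosen and O. Zeitouni. Cover times for Brownian motion and random walks in two dimensions. \emph{Ann. of Math.} 160, 2004.
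\bibitem{HS} T.-K. Huang and J. Schneider. Learning linear dynamical systems without sequence information. \emph{ICML}, 2009.
\bibitem{JP} N. James and Y. Peres. Cutpoints and exchangeable events for random walks. \emph{Theory Probab. Appl.} 41, 1997.
\bibitem{KNW} D. Kunisky and J. Niles-Weed. Strong recovery of geometric planted matchings. \emph{SODA}, 2022.
\bibitem{Law} G. F. Lawler. Hausdorff dimension of cut points for Brownian motion. \emph{Electron. J. Probab.} 1, paper 2, 1996.
\bibitem{LawBook} G. F. Lawler. \emph{Conformally Invariant Processes in the Plane}. AMS, 2005.
\bibitem{LSW} G. F. Lawler, O. Schramm and W. Werner. Values of Brownian intersection exponents II: Plane exponents. \emph{Acta Math.} 187, 2001.
\bibitem{Mat} P. Matthews. Covering problems for Markov chains. \emph{Ann. Probab.} 16, 1988.
\bibitem{PPPY} R. Pemantle, Y. Peres, J. Pitman and M. Yor. Where did the Brownian particle go? \emph{Electron. J. Probab.} 6, 2001.
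\bibitem{Roy} T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 2014.
\bibitem{SO} L. R. Schwengber and R. I. Oliveira. Geometric planted matchings beyond the Gaussian model. arXiv:2403.17469.
\bibitem{Spi} F. Spitzer. Electrostatic capacity, heat flow, and Brownian motion. \emph{Z. Wahrsch. Verw. Gebiete} 3, 1964.
\bibitem{SW} J. H. Stock and M. W. Watson. Testing for common trends. \emph{J. Amer. Statist. Assoc.} 83, 1988.
\bibitem{TTN} L. V. Tran, T. Tran and P. Nguyen. Robust SDE parameter estimation under missing time information setting. arXiv:2601.20268, 2026.
\bibitem{WWXY} H. Wang, Y. Wu, J. Xu and I. Yolou. Random graph matching in geometric models: the case of complete graphs. \emph{COLT}, 2022.
\bibitem{WY} J. Warren and M. Yor. The Brownian burglar: conditioning Brownian motion by its local time process. \emph{S\'eminaire de Probabilit\'es} XXXII, 1998.
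\bibitem{WYFM} T. L. H. Wee, K. Y. Yang, Z. Fan and C. Mao. Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026, 2026.
\bibitem{ZZ} Y. Zhao and Y. Zhao. Angular occupation and level sets of planar Brownian motion. arXiv:2611.17002, 2026.
\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:gate}}\label{app:gate}
We first strengthen (F1) so that the two paths keep a distance from each other, make no long step, and leave room for a gate between their starting points.

\begin{lemma}\label{lem:arms}
There is an absolute constant $K\ge100$ such that the following holds for large $\ell$, with $R_0=K\eta$. There are points $z^\pm=(\pm\alpha,\beta)$ with $\|z^\pm\|=R_0+\eta$ and $\alpha\ge50\eta$ such that independent Brownian motions from $z^\pm$, stopped at radius $4r$, satisfy (a)--(c) with probability at least $cr^{-5/4}/\log^2r$.
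\begin{enumerate}[label=(\alph*)]
\item The two paths are at distance at least $100\eta$ from each other.
\item Neither path enters $\Ball(0,R_0)$.
\item Neither path moves by more than $\eta-1$ during a time interval of length at most $1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R_j=R_0e^j$, and let $N$ be the least integer with $R_{N-1}\ge4r$. Start independent motions $B^1,B^2$ at radius $R_0$. Let $\tau^i_j$ be the time at which $B^i$ first reaches radius $R_j$, and let $E_j$ be the event that $B^1[0,\tau^1_j]$ and $B^2[0,\tau^2_j]$ are disjoint. By (F1), we can choose the starting points so that $\PP(E_N)\ge ce^{-5N/4}$.

For $0\le j\le N-2$, let $D_j$ be the event that, for some $i$ and some $u\in[\tau^i_j,\tau^i_{j+1}]$, one of the following occurs:
\begin{itemize}
\item $B^i(u)$ is within $100\eta$ of $B^{3-i}[0,\tau^{3-i}_{j+1}]$;
\item $\|B^i(u')-B^i(u)\|\ge\eta-1$ for some $u'\in[u,u+1]$.
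\end{itemize}
This event is determined by the paths up to radius $R_{j+2}$. If no $D_j$ occurs, then (a) and (c) hold up to radius $4r$.

We bound the probability of $D_j\cap E_{j+2}$ given both paths up to radius $R_j$. For the first alternative, condition also on $B^{3-i}[0,\tau^{3-i}_{j+2}]$, and apply (F2) with $R=R_j$ at the first such time $u$. This gives the bound $C(Ke^j)^{-1/2}$. For the second, the Borell--TIS inequality bounds the probability for $u$ in a given unit interval by $e^{-(\eta-C)^2/2}=\ell^{-1.05+o(1)}$. The expected number of unit intervals begun during $[\tau_j^i,\tau^i_{j+1}]$ is at most $CR_{j+1}^2$.

On $E_N$, the paths are disjoint up to radius $R_j$, and so are their pieces from radius $R_{j+2}$ to radius $R_N$. The strong Markov property and (F1) now give
\begin{align*}
\sum_j\PP(E_N\cap D_j)&\le C\sum_jq(e^j)\Big((Ke^j)^{-1/2}+R_{j+1}^2\ell^{-1.05+o(1)}\Big)q(e^{N-j-2})\\
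&\le Ce^{-5N/4}\big(K^{-1/2}+r^2\ell^{-1.05+o(1)}\big).
\end{align*}
Recall that $r^2=\ell^{1.004}$. If $K$ is a large constant and $\ell$ is large, the last bound is at most $\PP(E_N)/2$. So (a) and (c) hold with probability at least $cr^{-5/4}$.

To obtain (b), consider the successive times at which $B^i$ completes a crossing from radius $R_0$ to radius $R_0+\eta$. After each of them, it reaches radius $4r$ before returning to radius $R_0$ with probability at least $c/\log r$. The expected number of crossings is thus at most $C\log r$. The pieces after the last crossings satisfy (b), and they inherit (a) and (c). Sum over the indices of the two last crossings and use the strong Markov property. This yields starting points at radius $R_0+\eta$ from which (a)--(c) have probability at least $cr^{-5/4}/\log^2r$. By (a) these points are at least $100\eta$ apart, and a rotation puts them in the stated form.
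\end{proof}

We now build a gate at $g$. Extend $W$ to a two-sided Brownian motion. Put $w^\pm=\pm(\eta/2+3,0)$, and translate so that $W_g=w^-$. We prescribe the motion, forward and backward from $g$, in three stages.

\paragraph{Stage 1.}
The points $W_{g+1},W_{g+2},W_{g+3}$ lie within $1/2$ of $w^-/3$, $w^+/3$ and $w^+$. The next $\lceil2R_0\rceil$ positions at integer times lie within $1/2$ of equally spaced points on the segment $[w^+,z^+]$, ending with $z^+$. The same holds backward from $g$, along $[w^-,z^-]$. The three central steps have length at most $\eta/3+3$, and the other $O(\eta)$ steps have length at most $2$. This stage therefore has probability at least $\exp(-\eta^2/6-C\eta)=\ell^{-0.35-o(1)}$.

\paragraph{Stage 2.}
The two continuations, each shifted by at most $1/2$ so as to start at $z^\pm$, satisfy (a)--(c) and reach radius $4r$ within time $r^3/2$. The last requirement fails with probability at most $Ce^{-cr}$. By Lemma \ref{lem:arms}, this stage has conditional probability at least $\ell^{-0.6275-o(1)}$.

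\paragraph{Stage 3.}
Both continuations then avoid $\Ball(0,2r)$ for time $\ell^{10}$. By (F4), this has conditional probability at least $c/\log^2\ell$.

\medskip
The product of the three probabilities is at least $\ell^{-0.9775-o(1)}\ge\ell^{-0.98}$. It remains to check that $g$ is a gate. No time of Stage 3 lies in $\cV_g$. Together with (c) and the step lengths in Stage 1, this gives (G1).

The points within $5\eta$ of $W_g$ all belong to Stage 1, by (b). In that stage $W^1_s\le-\eta/2-5/2$ for $s\le g$ and $W^1_s\ge\eta/2+5/2$ for $s\ge g+3$, while $|W^1_{g+1}|,|W^1_{g+2}|\le\eta/6+3/2$. This gives (G3). It also gives (G2) for two times in Stage 1. For two times in Stage 2, (G2) follows from (a).

For the mixed case, let $w=\lambda w^\pm+(1-\lambda)z^\pm$ be a point of one of the segments. Then $\|w\|\le R_0+\eta-\lambda R_0$ and $\|w-z^\pm\|\le1.02\lambda R_0$. So $w$ is within $50\eta$ of $z^\pm$, or it lies in $\Ball(0,R_0-48\eta)$. By (a) and (b), it is at distance at least $48\eta-1/2$ from Stage 2 of the opposite side. This completes (G2).\qed

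\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
(i) From a point of one ball, the probability of ever hitting another is at most $\ell r/(\ell^2-r)\le1/2$. Apply the strong Markov property each time a new ball is hit.

\medskip\noindent
(ii) We follow Matthews \cite{Mat}. Put $\gamma=\log\ell/(6\log T)$. By (F4), the time $\tau$ needed to reach a given disc from a point of another satisfies $\E e^{-\tau/T}\le1-\gamma$.

Take $m$ of the discs and list them in uniformly random order. Let $\tau_j$ be the time by which a single Brownian motion has hit the first $j$, and let $\phi_j=\E e^{-\tau_j/T}$. The path and the unordered set of the first $j$ discs determine $\tau_j$. Given them, the event $\{\tau_j>\tau_{j-1}\}$ has probability $1/j$. For $j\ge2$, the strong Markov property at $\tau_{j-1}$ therefore gives
\[
\phi_{j-1}\ge\Big(1-\frac1j\Big)\phi_j+\frac{\phi_j}{j(1-\gamma)}\ge\Big(1+\frac\gamma j\Big)\phi_j\ge\Big(1+\frac1j\Big)^\gamma\phi_j .
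\]
Hence $\PP(\tau_m\le T)\le e\phi_m\le2em^{-\gamma}$.

Now take $m=\lfloor\sqrt\ell/2\rfloor\ge\ell^{1/3}$. If the first motion misses at most $\sqrt\ell$ discs, then it hits every disc of a uniformly random $m$-subset with conditional probability at least $1/2$. This case thus has probability at most $4em^{-\gamma}$. Otherwise the second motion must hit at least $m$ discs determined by the first. The total probability is at most $6em^{-\gamma}\le17\ell^{-\gamma/3}$.\qed

\section{Proofs of the upper bounds}\label{app:main}
Theorem \ref{thm:err}(i) is trivial for $k\le1$. So let $k\ge2$ and $\sigma\le T^\delta$, and write $\varepsilon_t=\|\hat y_t-y_t\|$ for the final error. For large $T$ we have $\ell_1\ge\ell_*$ and $\ell_0^{12}\le T/4$.

\subsection{Proof of Theorem \ref{thm:path}}
Let $\cF^0$ be the event that $\cF_{\ell_0}(t')$ occurs for one of the times $t'$ in Step 1, or that $\|\by_s-\by_{s'}\|>T^\delta|s-s'|^{1/2}$ for some $0\le s,s'\le T$. There are at most $2T^{40\delta}$ times $t'$, and $\log\ell_0\ge(\log T)/20$. Since $41\delta\le c_0/400$, Proposition \ref{prop:round}(ii) and \eqref{eq:cov} give
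\[
\PP(\cF^0)\le CT^{-\delta}\quad(k=2),\qquad\PP(\cF^0)\le C\exp(-T^c)\quad(k\ge3).
\]
Outside $\cF^0$ we have $\|y_{t'}\|\le\ell_0^{16}$. After Step 1, every error is then at most $\ell_0^7+CT^{1/2-18\delta}\le\ell_1^{16}$.

Let $j(t)$ be the first $j\ge1$ for which $\ell_j<\ell_*$ or $\cF_{\ell_j}(t)$ occurs. We have $\ell_j^7\le\ell_{j+1}^{16}$. So, by Proposition \ref{prop:round}(i) and induction, the error before round $j(t)$ is at most $\ell_{j(t)}^{16}$. Each round $j$ moves the estimate by at most $2\ell_j^{16}$, and $\ell_{j+1}\le2\ell_j/3$. Therefore
\begin{equation}\label{eq:eps}
\varepsilon_t\le4\ell_{j(t)}^{16}\le4T^{1/2-16\delta}\qquad\text{for all $t$, outside }\cF^0 .
\end{equation}
This is the uniform bound.

For $u\ge4\ell_*^{16}$, \eqref{eq:eps} also gives $\PP(\varepsilon_t>u)\le\PP(\cF^0)+C\sum\kappa_{\ell_j}$, where the sum is over $j$ with $4\ell_j^{16}>u$. For $k\ge3$ and $u\le T$ this is at most $C\exp(-u^c)$. For $k=2$ we may assume $\log^2u\ge\log T$, since otherwise the claim is trivial. The numbers $\log\ell_j$ in the sum have successive ratios at least $3/2$, so the sum is at most $C\exp(-c\log^2u/\log T)$. For $u\le T$, the same bound holds for $\PP(\cF^0)$.\qed

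\subsection{Proof of Theorem \ref{thm:err}(i)}
Among all bijections $\cC\to[T]$, ranking by $\hat\tau$ minimizes the sum of the absolute differences from $\hat\tau$. By the triangle inequality,
\[
\Err(\hat\pi)\le\frac2T\sum_s|\hat\tau(y_s)-s| .
\]
If $\hat\tau(y_s)=t$, then $\|\hat y_t-y_s\|\le\varepsilon_s$, and so
\begin{equation}\label{eq:near}
\|Z_s-Z_t\|\le\|y_s-y_t\|\le\varepsilon_s+\varepsilon_t .
\end{equation}

\paragraph{The case $k=2$.}
Put $u=8T^{1/2-16\delta}$ and let $1\le h\le T$. A planar Brownian motion from the origin spends expected time at most $u^2\log(2T/h)$ in $\Ball(0,u)$ during $[h,2T]$. From any point of that disc, it spends expected time at least $cu^2\log(T/u^2)\ge cu^2\log T$ there within time $T$. So it visits the disc during $[h,T]$ with probability at most $C\log(2T/h)/\log T$.

Apply this forward and backward from $s$. With \eqref{eq:eps} and \eqref{eq:near}, we get
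\[
\E|\hat\tau(y_s)-s|\le T\,\PP(\cF^0)+\sum_{h=1}^T\frac{C\log(2T/h)}{\log T}\le\frac{CT}{\log T}.
\]
The constant does not depend on $\sigma$.

\paragraph{The case $k\ge3$.}
Now $\sigma$ is fixed and the constants may depend on it. Let $h=|s-t|\ge1$. By \eqref{eq:eps} and Proposition \ref{prop:round}(iii),
\[
\PP(\|Z_s-Z_t\|\le2\varepsilon_t)\le\PP(\cF^0)+\PP(\|Z_s-Z_t\|\le8\ell_*^{16})+Ch^{-k/2}\sum_j\kappa_{\ell_j}\le Ch^{-k/2}.
\]
The same bound holds with $\varepsilon_s$. By \eqref{eq:near},
\begin{equation}\label{eq:tail}
\PP(\hat\tau(y_s)=t)\le C|s-t|^{-k/2}.
\end{equation}
Hence $\E|\hat\tau(y_s)-s|\le C\sum_{h\le T}h^{1-k/2}\le C\psi_k(T)$.\qed

\subsection{Proof of Theorem \ref{thm:rec}(i)}
Since $k\ge3$, \eqref{eq:tail} gives a constant $L$ such that $\PP(|\hat\tau(y_s)-s|\le L)\ge1/2$ for all $s$. Draw one integer $j$ with probability proportional to $2^{-|j|}$, and let each $v\in\cC$ claim the time $\hat\tau(v)+j$. Each claimed time in $[T]$ accepts one of its claimants uniformly at random. Complete the result to a permutation in any way.

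Let $\mathcal S$ be the set of $s$ such that $y_s$ claims $s$, and let $n_s$ be the number of claimants of $s$. Then $\E|\mathcal S|\ge2^{-L}T/6$ and $\sum_sn_s\le T$. Given the claims, the expected number of correct time stamps is at least $\sum_{s\in\mathcal S}1/n_s\ge|\mathcal S|^2/T$. By Jensen's inequality, $\E\Rec\ge4^{-L}/36$.\qed

\end{document}
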